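# RANDOM LIMITS OF EXACT *P*-VALUES FOR MOMENT CHECKS

Claude

*Autonomous unpublished manuscript*

A statistic computed from rounded data has an exact *P*-value, obtained by ordering its values by their probabilities. We determine how this *P*-value behaves as the rounding is refined, when the statistic consists of the first $m\ge2$ sample moments, the sample size is $n>m(m+1)/2$ and the data have any joint density. Conditioning on the first $l<m$ moments is allowed. For almost every sample the exact *P*-value fails to converge. Its fluctuations follow an atomless distribution, determined by the density of the moments and an arithmetic factor. This covers the conditional skewness–kurtosis check of normality for $n\ge11$. For $11\le n\le15$, that check rejects almost every sample, at any given level, at infinitely many accuracies.

**1. Introduction.** A discrete statistic $T$ with probability function $p_T$ comes with a canonical *P*-value at the observed data $x$, namely

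$$(1)\qquad P\bigl(p_T(T(X))\le p_T(T(x))\bigr).$$

We call this the *exact* *P*-value. It is unchanged by any relabeling of the values of $T$. When $T$ has a density $f_T$, the analogous quantity

$$(2)\qquad P\bigl(f_T(T(X))\le f_T(T(x))\bigr)$$

lacks this property. Evans and Jang [5] restored invariance by replacing $f_T$ in (2) with

$$(3)\qquad f_T^*(t)=\int_{T^{-1}\{t\}}f(x)\,\nu_t(dx),$$

where $f$ is the density of the data and $\nu_t$ is volume on the level set. We call (2) the *uncorrected* *P*-value, and the version based on (3) the *invariant* *P*-value.

The argument in [5] starts from the discreteness of all measurements. When $T$ is the identity and $f$ is sufficiently regular, Theorem 1 of [5] shows that the exact *P*-value of the rounded data converges to (2) as the grid is refined. For a many-to-one $T$, formula (3) is reached by removing a Jacobian, and no limit theorem is claimed. This leaves a question. If we compute $T$ from the rounded data and evaluate (1), what happens as more digits are recorded?

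We answer this for checks based on the first $m\ge2$ moments of $n>m(m+1)/2$ observations. These include, for $n\ge11$, the check favored in Example 3 of [5], which uses skewness and kurtosis jointly, given the mean and variance. The exact *P*-value converges neither to the invariant *P*-value nor to any other function of the data. It keeps depending on the last recorded digits, however many digits are recorded, and we identify the distribution of the resulting fluctuations. When $n<2^m$ and we condition on at most the first two moments, the fluctuations reach down to 0. For large $n$, their distribution lies between two exponentially small perturbations of the threshold in the uncorrected *P*-value.

That exact conditional tests can be sensitive to rounding has been observed numerically for covariates in logistic regression; see Section 4.4 of [3]. We know of no earlier limit law for the problem considered here. Counting integer samples with prescribed power sums is the Hilbert–Kamke problem [1]. Wooley [14] obtained a pointwise asymptotic formula for this count when $m\ge3$ and $n\ge m(m+1)$. We need a formula only in mean, and halving the number of variables in this way is a familiar device in the circle method [12]. The deep input is Vinogradov's mean value theorem [2, 13]. Singular series are treated as products of independent random variables in [7], and deducing continuity of a law from a divergent sum over primes goes back to [4]. The main new steps here are to prove this divergence conditionally on the lower moments and to pass from lattice counts to *P*-values for an arbitrary density.

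In Section 2, we study the distribution of the recorded moments. In Section 3, we derive the limiting *P*-value. Section 4 treats model checking, and Section 5 contains some conclusions.

**2. The distribution of the recorded moments.** Let $X$ have distribution $P$ with density $f$ on $R^n$. We assume neither smoothness of $f$ nor independence of the coordinates. Fix integers $m\ge2$ and $0\le l<m$, and put

$$K=\frac{m(m+1)}2,\qquad \gamma(y)=(y,y^2,\ldots,y^m),\qquad S(x)=\sum_{i=1}^n\gamma(x_i),\qquad W=(S_1,\ldots,S_l).$$

When $l=0$, conditioning on $W$ is vacuous. For a positive integer $N$, recording $X$ to accuracy $1/N$ amounts to observing $Y_N=\lfloor NX\rfloor\in\mathbb Z^n$. Let $f_N(s)=P(S(Y_N)=s)$. The conditional form of (1) is

$$(4)\qquad \pi_N(x)=P\bigl(f_N(S(Y_N))\le f_N(S(\lfloor Nx\rfloor))\bigm| W(Y_N)=W(\lfloor Nx\rfloor)\bigr).$$

Any statistic that is a 1–1 function of $S$, for given $W$, has this same exact *P*-value.

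As $N$ grows, $Y_N/N$ tends to $X$, while the residues of $Y_N$ become uniform and independent of $X$. To describe the residues, let $\mathbb Z_p$ be the $p$-adic integers and let $\hat{\mathbb Z}=\prod_p\mathbb Z_p$, the product being over the primes. An element of $\hat{\mathbb Z}$ is a consistent choice of a residue modulo every positive integer. Let $U=(U_p)_p$ be uniform (Haar distributed) on $\hat{\mathbb Z}^n$ and independent of $X$. The components $U_p$ are independent.

Give $\Omega=R^m\times\hat{\mathbb Z}^m$ the product $\lambda$ of volume and the uniform distribution. For $s\in\mathbb Z^m$, put $\iota_N(s)=((s_j/N^j)_{j\le m},s)\in\Omega$, and write

$$\xi_N=\iota_N(S(Y_N)),\qquad \xi=(S(X),S(U)).$$

A *$k$-cell* in $\Omega$ is the product of a half-open dyadic cube of side $2^{-k}$ and a residue class modulo $k!$. A *step function* is a finite linear combination of indicators of cells. For a $k$-cell $C$, the set $\iota_N^{-1}C$ is a product of $m$ arithmetic progressions, the $j$th having $2^{-k}N^j/k!+O(1)$ terms. So, uniformly over the $k$-cells,

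$$(5)\qquad \#\iota_N^{-1}C=(1+o(1))N^K\lambda(C).$$

Also, if $H$ is bounded and measurable, and $\Phi$ is bounded and constant on $k$-cells, then

$$(6)\qquad E[H(X)\Phi(\xi_N)]\to E[H(X)\Phi(\xi)].$$

To see this, note that $S(X)$ almost surely avoids the boundaries of the cubes. Hence $\Phi(\xi_N)=\Phi(S(X),S(Y_N))$ for large $N$, and this is a function of $X$ and $Y_N \bmod k!$. For any integrable $h$ and any residue vector $z$,

$$\int h(x)1\{\lfloor Nx\rfloor\equiv z \bmod k!\}\,dx\to(k!)^{-n}\int h(x)\,dx,$$

as follows by approximation from indicators of boxes. This gives (6).

We use two results about the sums $F_M(\alpha)=\sum_{y=1}^Me(\alpha\cdot\gamma(y))$, where $e(t)=e^{2\pi it}$. We write $\|t\|$ for the distance from $t$ to $\mathbb Z$.

(A) For every real $r>2K$, we have $\int_{[0,1)^m}|F_M(\alpha)|^r\,d\alpha=O(M^{r-K})$. This is Vinogradov's mean value theorem in the form of Corollary 1.3 of [13].

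(B) For every $\delta>0$, there is a $Q$ such that, if $|F_M(\alpha)|\ge\delta M$, then some integer $1\le q\le Q$ satisfies $\|q\alpha_j\|\le QM^{-j}$ for all $j\le m$. This is Proposition 4.3 of [6], after multiplying by $m!$ to pass from binomial to monomial coefficients.

LEMMA 1. *Suppose that $n>K$, and let $V_{N,k}$ be the set of $v\in k!\,\mathbb Z^m$ with $|v_j|\le2^{-k}N^j$ for all $j$. Then*

$$\lim_{k\to\infty}\ \limsup_{N\to\infty}\ \max_{v\in V_{N,k}}\ \sum_s|f_N(s+v)-f_N(s)|=0.$$

PROOF. The map $f\mapsto f_N$ is a linear contraction from $L^1(R^n)$ to $\ell^1(\mathbb Z^m)$. It is therefore enough to treat the indicator of a bounded box $B=I_1\times\cdots\times I_n$. Up to an $\ell^1$ error of $O(1/N)$, we may then replace $f_N$ by

$$\tilde f_N(s)=N^{-n}\#\{y\in\mathbb Z^n\cap NB:S(y)=s\}.$$

This function is supported on $O(N^K)$ points. Its Fourier transform is $\prod_iG_i(\alpha)$, where $G_i(\alpha)=N^{-1}\sum_{y\in\mathbb Z\cap NI_i}e(\alpha\cdot\gamma(y))$.

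Shifting $y$ by an integer $b=O(N)$ gives $N|G_i(\alpha)|=|F_M(\alpha')|$, where $M$ is of order $N$ and $\alpha_j=\sum_{r\ge j}\binom rj(-b)^{r-j}\alpha'_r$. This change of variables preserves measure on the torus. It also preserves the bounds in (B), up to the value of $Q$. Since $2n-1>2K$, (A) gives

$$(7)\qquad \int|G_i(\alpha)|^{2n-1}\,d\alpha=O(N^{-K}).$$

Fix $\delta>0$. By (B), there is a $Q$ such that $|G_i(\alpha)|>\delta$ implies $\|q\alpha_j\|\le QN^{-j}$ for some $q\le Q$ and all $j$. If $k\ge Q$ and $v\in V_{N,k}$, then $q$ divides each $v_j$, and so $\|\alpha\cdot v\|\le mQ2^{-k}$ for such $\alpha$. As $G_i$ is bounded, it follows that for $k$ sufficiently large,

$$|G_i(\alpha)|\,|e(\alpha\cdot v)-1|^2=O(\delta)\qquad\text{for all }\alpha,$$

with a constant that does not depend on $\delta$. Parseval's identity, the arithmetic–geometric mean inequality and (7) now give

$$\sum_s|\tilde f_N(s+v)-\tilde f_N(s)|^2\le\frac1n\sum_i\int|G_i(\alpha)|^{2n}|e(\alpha\cdot v)-1|^2\,d\alpha=O(\delta N^{-K}).$$

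By the Cauchy–Schwarz inequality, the corresponding $\ell^1$ sum is $O(\delta^{1/2})$. □

This leads to a local limit theorem in total variation.

THEOREM 2. *Suppose that $n>K$. Then $S(X)$ has a density $f_S$ with respect to volume, and $S(U)$ has a density $\mathfrak S$ with respect to the uniform distribution on $\hat{\mathbb Z}^m$. If $g(t,\tau)=f_S(t)\mathfrak S(\tau)$, then every step function $\varphi$ satisfies*

$$(8)\qquad \limsup_{N\to\infty}\|f_N-N^{-K}\varphi\circ\iota_N\|_1\le\|g-\varphi\|_1.$$

PROOF. Let $f_{N,k}$ be obtained by averaging $f_N$ over $\iota_N^{-1}C$ for each $k$-cell $C$. Two points of such a set differ by an element of $V_{N,k}$. For large $N$, each such set has at least $3^{-m}\#V_{N,k}$ points. Therefore

$$\|f_N-f_{N,k}\|_1\le3^m\max_{v\in V_{N,k}}\|f_N(\cdot+v)-f_N\|_1.$$

Let $g_k$ equal $P(\xi\in C)/\lambda(C)$ on each $k$-cell $C$. By (6) and Scheffé's lemma, $\sum_C|P(\xi_N\in C)-P(\xi\in C)|\to0$. With (5), this gives $\|f_{N,k}-N^{-K}g_k\circ\iota_N\|_1\to0$. Lemma 1 then shows that

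$$\varepsilon_k=\limsup_N\|f_N-N^{-K}g_k\circ\iota_N\|_1\to0\qquad\text{as }k\to\infty.$$

By (5), $\|N^{-K}h\circ\iota_N\|_1\to\|h\|_1$ for any integrable $h$ that is constant on the cells of some level. Hence $\|g_k-g_{k'}\|_1\le\varepsilon_k+\varepsilon_{k'}$, and $g_k$ has an $L^1$ limit $g$. We have $\int_Cg\,d\lambda=P(\xi\in C)$ for every cell, so $g$ is the density of $\xi$. It factors as stated because $X$ and $U$ are independent. Finally, the left side of (8) is at most $\varepsilon_k+\|g_k-\varphi\|_1$ for every $k$. □

The condition $n>K$ cannot be weakened in Theorem 2. Indeed, (6), (8) and Markov's inequality imply that $N^Kf_N(S(Y_N))$ converges in distribution to $g(\xi)$. Let $X$ be uniform on a cube of side $1/L$ with a vertex at $(1,2,\ldots,n)$, and let $N$ run through the multiples of $L$. Every nonzero value of $N^Kf_N$ is at least $L^nN^{K-n}$, which rules out $n<K$. If $n=K$, then $f_S=O(L^m)$ as $L\to\infty$, because $dS$ has rank $m$ at that vertex. This would force $\mathfrak S(S(U))\ge cL^{n-m}$ almost surely for all large $L$, which is impossible.

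Let $\sigma_p$ be the density of $S(U_p)$ on $\mathbb Z_p^m$. The partial products of the $\sigma_p$ are conditional expectations of $\mathfrak S$. Martingale convergence therefore gives, almost everywhere,

$$(9)\qquad \mathfrak S(\tau)=\prod_p\sigma_p(\tau_p).$$

Thus $\mathfrak S$ is the *singular series* of the Hilbert–Kamke problem. It depends only on $m$ and $n$. The next lemma is the source of the fluctuations. It also rules out ties, which is why we need no conditions on $f$.

LEMMA 3. *Suppose that $n>K$. Almost surely, the conditional distribution of $\mathfrak S(S(U))$ given $W(U)$ has no atoms.*

PROOF. Let $d_p(w)$ be the largest atom of $\sigma_p(S(U_p))$ given $W(U_p)=w$. We first show that, for some $c>0$ and all large primes $p$,

$$(10)\qquad E[1-d_p(W(U_p))]\ge c/p.$$

Constants in this proof depend only on $m$ and $n$, and we take $p>n$. Call $y\in\mathbb F_p^n$ *singular* if it has fewer than $m$ distinct coordinates. By Vandermonde's determinant, this holds exactly when $dS(y)$ has rank less than $m$. For $s\in\mathbb F_p^m$, let $R(s)$ count the solutions of $S(y)=s$, and let $R_0(s)$ count the singular ones. Put $\Delta=\{s:R_0(s)>0\}$.

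For $0\le j\le m$, the number of singular $y$ with prescribed values of $S_1,\ldots,S_j$ is

$$(11)\qquad O\bigl(p^{\max(m-1-j,\,0)}\bigr).$$

For this, fix the partition of the coordinates into $k\le m-1$ blocks of equal entries, with sizes $n_i$ and distinct values $v_i$. Put $j'=\min(j,k)$ and fix $v_{j'+1},\ldots,v_k$. As equations in $v_1,\ldots,v_{j'}$, the conditions $\sum_in_iv_i^r=s_r$ for $r\le j'$ have nonzero Jacobian wherever the $v_i$ are distinct. Bézout's theorem allows at most $j'!$ such solutions, and (11) follows.

Taking $j=m$ gives $R_0(s)=O(1)$. There are at least $p^{m-1}$ singular points, so $\#\Delta\ge c'p^{m-1}$ for some $c'>0$. Taking $j=l$ shows that $\Delta$ contains a fraction $O(1/p)$ of the points $s$ with any given first $l$ coordinates.

Now regard $y$ as a residue class in $\mathbb Z_p^n$. If $y$ is nonsingular, Hensel's lemma shows that $S$ carries the uniform distribution on this class to the uniform distribution on the class $S(y)$. If $y$ is singular, the congruence $S(y+pz)\equiv S(y)+p\,dS(y)z \bmod p^2$ shows that the image of the class has measure at most $p^{m-1}p^{-2m}$. By (11) with $j=0$, these images have total measure $O(p^{-2})$. Outside them, we may take

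$$(12)\qquad \sigma_p(\tau)=p^{m-n}\bigl(R(s)-R_0(s)\bigr),\qquad s=\tau \bmod p.$$

Weil's bound [9] states that $|\sum_{v\in\mathbb F_p}e(a\cdot\gamma(v)/p)|\le m\sqrt p$ for $a\ne0$ in $\mathbb F_p^m$. Since $n\ge K+1\ge m+2$, Parseval's identity gives

$$p^{-m}\sum_s\bigl(p^{m-n}R(s)-1\bigr)^2\le p^m(m^2/p)^n=O(p^{-2}).$$

Hence there is a set $D\subset\mathbb Z_p^m$ of measure $O(p^{-2})$ outside which (12) holds and $\sigma_p\ge1/4$.

The degrees of the equations $S(y)=s$ sum to $K<n$, so the Chevalley–Warning theorem [11] shows that $p$ divides $R(s)$. On the other hand, $0<R_0(s)<p$ for $s\in\Delta$ and large $p$. Let $A=\{\tau:\tau \bmod p\in\Delta\}$. By (12), the integer $p^{n-m}\sigma_p$ is divisible by $p$ everywhere on $A^c\setminus D$ and nowhere on $A\setminus D$. So every level set of $\sigma_p$ misses one of these two sets entirely.

Let $a(w)$ and $b(w)$ be the measures of the sections of $A$ and $D$ on which the first $l$ coordinates equal $w$. Then $a(w)=O(1/p)$, so $a(w)\le1/2$ for large $p$. The sections of $A\setminus D$ and $A^c\setminus D$ therefore both have measure at least $a(w)-b(w)$. Writing $\sigma_p^W$ for the density of $W(U_p)$, we obtain

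$$\sigma_p^W(w)\bigl(1-d_p(w)\bigr)\ge\bigl(a(w)-b(w)\bigr)/4.$$

The integral of the right side is at least $c'/(4p)-O(p^{-2})$, which proves (10).

The variables $1-d_p(W(U_p))$ are independent and lie in $[0,1]$. Since $\sum_p1/p=\infty$, their sum diverges almost surely. Given $W(U)$, the $U_p$ remain independent, and (9) expresses $\log\mathfrak S(S(U))$ as a convergent sum of independent terms. The Kolmogorov–Rogozin inequality ([10], Chapter III) bounds every atom of a partial sum by an absolute constant times $(\sum(1-d_p))^{-1/2}$, the sum being over the same primes. Adding the independent remainder cannot increase the largest atom, and the result follows. □

**3. The limiting *P*-value.** Theorem 2 suggests ordering the outcomes by the product density $g$. Accordingly, we define

$$(13)\qquad \Pi(x,u)=P\bigl(f_S(S(X))\mathfrak S(S(U))\le f_S(S(x))\mathfrak S(S(u))\bigm|W(X)=W(x),\,W(U)=W(u)\bigr).$$

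Let $\Lambda_x$ be the distribution of $\Pi(x,U)$. This is defined for $P$-almost every $x$.

We need a continuity property of conditional *P*-values. Let $g$ be any probability density on a product of two $\sigma$-finite measure spaces. For $\omega=(a,b)$, let $\Pi_g(\omega)$ be the conditional probability under $g$, given the first coordinate $a$, of $\{\omega':g(\omega')\le g(\omega)\}$. We take this, and the conditional density, to be 0 where the marginal density vanishes. Draw $a$ from its marginal, and then draw $\omega,\omega'$ independently given $a$. For $\theta\ge1$, put

$$D_g(\theta)=P\bigl(\theta^{-1}\le g(\omega')/g(\omega)\le\theta\bigr).$$

LEMMA 4. *Let $g$ and $h$ be probability densities on the same product space, let $0<\delta<1$ and put $\theta=(1+\delta)/(1-\delta)$. Then*

$$\int|\Pi_g-\Pi_h|\,g\le D_g(\theta)+4\|g-h\|_1/\delta.$$

*Further, $\limsup D_h(\theta)\le D_g(\theta)$ as $h\to g$ in $L^1$.*

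PROOF. Put $\varepsilon=\|g-h\|_1$. The set $\{|h-g|>\delta g\}$ has $g$-probability at most $\varepsilon/\delta$. If $\omega$ and $\omega'$ both avoid it and $g(\omega')/g(\omega)\notin[\theta^{-1},\theta]$, then $g$ and $h$ order the two points in the same way. So changing the ordering from $g$ to $h$ changes the *P*-value by at most $D_g(\theta)+2\varepsilon/\delta$ in mean.

Let $g_1$ and $h_1$ be the marginal densities of $a$. Changing the conditional distribution from that of $g$ to that of $h$ contributes at most

$$(14)\qquad \int g_1(a)\,\|g(\cdot|a)-h(\cdot|a)\|_1\le\|g-h\|_1+\|g_1-h_1\|_1\le2\varepsilon.$$

This proves the first claim. As $h\to g$, (14) also shows that the law of $(\omega,\omega')$ under $h$ converges in total variation to its law under $g$. Under the latter, $h(\omega')/h(\omega)\to g(\omega')/g(\omega)$ in probability. The second claim follows because $[\theta^{-1},\theta]$ is closed. □

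We can now prove the main result.

THEOREM 5. *Suppose that $X$ has a density, $m\ge2$, $0\le l<m$ and $n>m(m+1)/2$. Let $N_1<N_2<\cdots$ be positive integers. Then:*

(i) *$(X,\pi_N(X))$ converges in distribution to $(X,\Pi(X,U))$ as $N\to\infty$;*

(ii) *for every continuous $\psi$ on $[0,1]$, as $J\to\infty$,*

$$\frac1J\sum_{j=1}^J\psi(\pi_{N_j}(X))\to\int\psi\,d\Lambda_X\qquad\text{in probability;}$$

(iii) *for $P$-almost every $x$, the distribution $\Lambda_x$ has no atoms and every point of its support is a limit point of $\pi_{N_j}(x)$. In particular, this sequence does not converge.*

PROOF. We apply Lemma 4 on $\Omega$, where we condition on the first $l$ coordinates of both factors, and on $\mathbb Z^m$, where we condition on the first $l$ coordinates. With $g$ as in Theorem 2, we have $\Pi(X,U)=\Pi_g(\xi)$ and $\pi_N(X)=\Pi_{f_N}(S(Y_N))$.

Since $0<f_S(S(X))<\infty$ almost surely, Lemma 3 shows that $g(\xi)$ has no atoms given $(X,W(U))$. In particular, $D_g(1)=0$. Fix $\varepsilon>0$ and choose $\delta$ so that $D_g(\theta)<\varepsilon$. Then choose a step probability density $\varphi$ with $\|g-\varphi\|_1<\delta\varepsilon$ and $D_\varphi(\theta)<\varepsilon$. By Lemma 4,

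$$(15)\qquad E|\Pi(X,U)-\Pi_\varphi(\xi)|\le5\varepsilon.$$

For some $k$, both $\varphi$ and $\Pi_\varphi$ are constant on $k$-cells. Let $\varphi_N$ be the probability function proportional to $\varphi\circ\iota_N$. Only finitely many cells carry mass, so the count of progressions leading to (5) gives

$$D_{\varphi_N}(\theta)\to D_\varphi(\theta),\qquad \sup_s|\Pi_{\varphi_N}(s)-\Pi_\varphi(\iota_N(s))|\to0.$$

By Theorem 2, $\limsup\|f_N-\varphi_N\|_1\le\delta\varepsilon$. Apply Lemma 4 to the pair $(\varphi_N,f_N)$, and then replace the weight $\varphi_N$ by $f_N$. This yields

$$(16)\qquad \limsup_NE|\pi_N(X)-\Pi_\varphi(\xi_N)|\le6\varepsilon.$$

It suffices to prove (i) and (ii) using test functions $\psi$ with Lipschitz constant 1. Put $\Phi=\psi\circ\Pi_\varphi$. If $|H|\le1$, then (6), (15) and (16) give

$$\limsup_N\bigl|E[H(X)\psi(\pi_N(X))]-E[H(X)\psi(\Pi(X,U))]\bigr|\le11\varepsilon,$$

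which proves (i).

By Weyl's metric theorem ([8], Chapter 1, Theorem 4.1), $(N_jt)$ is equidistributed modulo 1 for almost every real $t$. Applying this to the nonzero integer linear forms in $x/k!$, we find that $\lfloor N_jx\rfloor$ is equidistributed modulo $k!$ for almost every $x$. Hence $J^{-1}\sum_{j\le J}\Phi(\xi_{N_j})\to E[\Phi(\xi)|X]$ almost surely. By (15) and (16), the mean absolute difference between the two sides of (ii) has limit superior at most $11\varepsilon$. This proves (ii).

For (iii), let $G$ be the conditional distribution function of $g(\xi)$ given $(W(X),W(U))$, and let $G^{-1}$ be its quantile function. Then $\Pi(X,U)=G(g(\xi))$, and $g(\xi)=G^{-1}(\Pi(X,U))$ almost surely. Given $(X,W(U))$, an atom of $\Pi(X,U)$ would therefore produce an atom of $g(\xi)$. So there is none, and averaging over $W(U)$ shows that $\Lambda_X$ has no atoms.

Finally, along some subsequence of the $J$, the convergence in (ii) holds almost surely for all $\psi$ in a countable dense family. Every open interval of positive $\Lambda_x$-measure is then visited infinitely often by $\pi_{N_j}(x)$. □

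Taking $N_j=10^j$, we see that $\Lambda_x$ describes the *P*-values obtained from a single sample by reading it to one, two, three, … decimal places. As $G$ is continuous, $\Pi(X,U)$ is uniform on $[0,1]$. The exact *P*-value thus remains calibrated, but in the limit it acts as a randomized test, with the last digits supplying the randomization.

**4. Model checking.** Formula (13) involves $f$ only through the conditional density of $S(X)$ given $W(X)$. If $W$ is sufficient for a model $\{P_\theta\}$, then $\Lambda_x$ is free of $\theta$. This is so even though $W(Y_N)$ need not be sufficient for the rounded data, in which case (4) is evaluated at a fixed parameter value.

EXAMPLE 1 (Checking normality using skewness and kurtosis). Suppose that the model is a sample of $n$ from $N(\mu,\sigma^2)$, and take $m=4$ and $l=2$. Given $W$, the pair of sample skewness and kurtosis is an invertible affine function of $(S_3,S_4)$ whenever the sample variance is positive. So (4) is the exact *P*-value for this pair. Since $f>0$, Theorem 5 shows that it diverges for Lebesgue-almost every sample of size $n\ge11$.

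Part of the mechanism can be seen directly. An odd integer has square $1 \bmod 4$ and fourth power $1 \bmod 16$, while both residues are 0 for an even integer. When $n=11$, $S_2$ therefore reveals the number of odd last digits modulo 4, and $S_4$ reveals that number exactly. If we know only that it is $3 \bmod 4$, then the possible values 3, 7 and 11 have limiting probabilities in the ratio $165:330:1$. These ratios do not diminish with the accuracy of the instrument.

In a range of sample sizes, this effect can make almost any sample look arbitrarily surprising. The 2-adic obstruction used below is familiar from Arkhipov's work [1].

THEOREM 6. *Under the assumptions of Theorem 5, suppose also that $n<2^m$ and $l\le2$. Then, for $P$-almost every $x$, the support of $\Lambda_x$ contains 0, and so $\liminf_j\pi_{N_j}(x)=0$.*

PROOF. The binomial expansion of $(1-2)^y$ shows that

$$(17)\qquad L(y)=\sum_{r=1}^m(-2)^{r-1}\binom yr\equiv1\{y\text{ is odd}\}\pmod{2^m}$$

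for nonnegative integers $y$. By continuity, this holds for all $y\in\mathbb Z_2$. Now $\sum_iL(u_i)$ is a function of $S(u)$. Since $n<2^m$, the value $S(u)$ determines the number of odd coordinates of $u\in\mathbb Z_2^n$. By homogeneity and induction, if $u\in2^j\mathbb Z_2^n$ and $S(u')=S(u)$, then $u'\in2^j\mathbb Z_2^n$.

Let $M=\operatorname{diag}(2,4,\ldots,2^m)$. We have shown that $S^{-1}(M^jB)=2^jS^{-1}(B)$ for Borel sets $B\subset S(\mathbb Z_2^n)$. The map $M^j$ multiplies 2-adic measure by $2^{-jK}$, while $u\mapsto2^ju$ multiplies it by $2^{-jn}$. Hence, almost surely,

$$(18)\qquad \sigma_2(S(2^jU_2))=2^{-j(n-K)}\sigma_2(S(U_2)).$$

In contrast, the density $\sigma_2^W$ is bounded away from 0 almost everywhere near the origin. For $l\le1$, it equals 1. For $l=2$, note that $K<n<2^m$ forces $n\ge7$. A quadratic form in at least five variables has a nontrivial 2-adic zero [11], so some nonzero $u\in\mathbb Z_2^n$ satisfies $\sum u_i=\sum u_i^2=0$. Its coordinates are not all equal, so $dW(u)$ has rank 2. The lower bound follows from the implicit function theorem.

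Let $\kappa(u)$ be the conditional density of $(S_{l+1},\ldots,S_m)(U)$ given $W(U)$, evaluated at $S(u)$. Then $\kappa(U)$ is the product of $\sigma_2(S(U_2))/\sigma_2^W(W(U_2))$ and a finite factor independent of $U_2$. Each event $U_2\in2^j\mathbb Z_2^n$ has positive probability. So (18) shows that $P(\kappa(U)<v)>0$ for every $v>0$.

We may replace $\mathfrak S\circ S$ by $\kappa$ in (13). Since $\kappa$ is a density with respect to a probability measure, $P(\kappa(U)\le v\mid W(U))\le v$. Therefore

$$\Pi(x,u)\le E\left[\min\left\{1,\ \kappa(u)\frac{f_S(S(x))}{f_S(S(X))}\right\}\ \middle|\ W(X)=W(x)\right].$$

The right side depends on $u$ only through $\kappa(u)$. For almost every $x$, it tends to 0 with $\kappa(u)$, by dominated convergence. Thus 0 is in the support of $\Lambda_x$, and Theorem 5(iii) completes the proof. □

In Example 1, Theorem 6 applies when $11\le n\le15$. Whatever the level, almost every such sample is rejected at infinitely many numbers of decimal places.

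For large $n$, the arithmetic factor becomes nearly constant, and we can ask which continuous *P*-value emerges. Put

$$G_x(v)=P\bigl(f_S(S(X))\le v\,f_S(S(x))\bigm|W(X)=W(x)\bigr),$$

so that $G_x(1)$ is the uncorrected conditional *P*-value based on the power sums.

THEOREM 7. *For each $m\ge2$, there are constants $C$, $n_0>K$ and $\rho<1$, depending only on $m$, with the following property. If $n\ge n_0$ and $\delta_n=C\rho^n$, then, for every density $f$, every $l<m$ and $P$-almost every $x$, the support of $\Lambda_x$ lies in $[G_x(e^{-\delta_n}),G_x(e^{\delta_n})]$.*

PROOF. The characters of $\hat{\mathbb Z}^m$ are indexed by $a\in(\mathbb Q/\mathbb Z)^m$. If $a$ has order $q$, the corresponding Fourier coefficient of $\mathfrak S$ is $\chi(a)^n$, where $\chi(a)=q^{-1}\sum_{y=1}^qe(a\cdot\gamma(y))$. Hua's estimate ([12], Theorem 7.1) gives $|\chi(a)|=O(q^{-1/(2m)})$. At most $q^m$ elements have order $q$, so $\sum_a|\chi(a)|^{n_1}<\infty$ for $n_1=2m(m+2)$.

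Let $\Gamma$ be the set of $a$ for which $e(a\cdot\gamma(y))=1$ for all integers $y$. This set contains 0, and it is finite by Hua's estimate. For $a\notin\Gamma$, we have $|\chi(a)|<1$, because the term $y=q$ equals 1 and some other term does not. Hence $\rho=\sup_{a\notin\Gamma}|\chi(a)|<1$.

For $n\ge n_1$, the Fourier series of $\mathfrak S$ converges absolutely. At the point $S(U)$, each term with $a\in\Gamma$ equals 1. So, almost surely,

$$|\mathfrak S(S(U))-\#\Gamma|\le\rho^{n-n_1}\sum_a|\chi(a)|^{n_1}.$$

For suitable $C$ and $n_0$, the ratio of the two values of $\mathfrak S$ in (13) therefore lies between $e^{-\delta_n}$ and $e^{\delta_n}$. □

The rate in this proof is slow. Choosing $a$ so that $a\cdot\gamma=2^{-m}L$, with $L$ as in (17), gives $\rho\ge\cos(\pi/2^m)$. This is about 0.98 when $m=4$.

EXAMPLE 2 (Checking a specified variance). Consider a sample from $N(\mu,1)$ with $\mu$ unknown, and take $m=2$ and $l=1$. The discrepancy is $t=\sum(x_i-\bar x)^2$, and its exact *P*-value diverges almost everywhere for all $n\ge4$. The uncorrected *P*-value orders the samples by $h(t)=t^{(n-3)/2}e^{-t/2}$, whereas the invariant *P*-value uses $t^{1/2}h(t)$.

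At $t=n-2$, the invariant *P*-value equals 1. But $\log(h(n-3)/h(n-2))\sim1/(4n)$, which exceeds $\delta_n$ for large $n$. So $G_x(e^{\delta_n})<1$ there. By continuity, for each large $n$ there is an interval about $t=n-2$ on which the invariant *P*-value lies strictly above the support of $\Lambda_x$, for almost every $x$. Thus averaging the exact *P*-value over accuracies does not recover the invariant *P*-value either.

**5. Conclusions.** The approximation theorem in [5] for the full data does not extend to checks based on $m\ge2$ moments of $n>m(m+1)/2$ observations. The exact probability of a value of the statistic is governed by the lattice points on its level set, and their number is not asymptotically proportional to the volume of that set. What appears instead is the uncorrected density of the power sums, multiplied by a singular series. This contradicts no theorem of [5], and the invariant *P*-value remains a valid check. It does mean that, for these statistics, no *P*-value depending only on the unrounded data can be justified as the limit of (1).

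Our results are asymptotic in $N$ and give no rate. They do not determine the behavior of $\pi_N$ when $n\le m(m+1)/2$, where Theorem 2 fails. Nor do they cover many-to-one functions of the moments, such as the scalar Jarque–Bera statistic.
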